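# Parameter Learning from Teachers and Liars of Unknown Reliability at Optimal Cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learner seeks an unknown point of $[0,1)$. It presents trial points, and an environment tells it, not always truthfully, on which side the unknown point lies. Raghunath, Oommen and Kuipers showed that if each response is correct with a fixed probability $p\ne 1/2$, the point can be learned without knowing whether the environment is a *teacher* ($p>1/2$) or a *compulsive liar* ($p<1/2$). Their theorem holds in a limit of tuning parameters and does not bound the number of responses.

We give a scheme, CPL–BW, that is told nothing about the environment. For prescribed $\epsilon$ and $\delta$, its probability of reporting a point more than $\epsilon$ from the truth is at most $\delta$ for *every* pattern of lies, even one chosen adaptively. In a stationary environment it uses at most $(L+\frac12\ln L+O_p(1))/C(p)$ responses on average, where $L=\ln(\lceil 1/(2\epsilon)\rceil/\delta)$ and $C(p)$ is the capacity of one response. We make the dependence on $p$ explicit and prove a lower bound. For small $\delta$, the two bounds on $C(p)$ times the expected number of responses differ by an absolute constant. The same scheme handles environments that alternate between teaching and lying, and it attains the optimal rate for every stationary ergodic process of lies.

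**Keywords:** Stochastic Point Location, Deceptive Environments, Noisy Binary Search, Test Martingales, Sequential Analysis.

## 1. Introduction

A robot must find a point $\lambda^\star$ on a line, and its only guide is an environment that says "left" or "right". The same problem arises when the parameter of an optimization method is tuned from unreliable indications that its current value is too small or too large. In such applications one rarely knows how good the guide is. It may be mostly right or mostly wrong, and it may change during the search.

Raghunath, Oommen and Kuipers (1997) proved that a guide who is mostly wrong is still useful. Their algorithm, CPL–ATS, spends one epoch on the enlarged interval $[-1,2)$ to decide whether it faces a teacher or a liar. It then prunes $[0,1)$ using learning automata. Its probability of success tends to one as the reward parameter tends to one and the epoch length tends to infinity. How far these limits must be taken depends on the unknown probability $p$ of a correct response.

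We strengthen this theorem in three ways. Below, $T$ is the number of responses used, and $L$ and $C(p)$ are as in the abstract.

1. **Reliability for arbitrary lies.** Our scheme presents only points of $[0,1]$ and decides for itself when to stop. Its error probability is at most $\delta$ in every environment that decides whether to lie before seeing the current trial point (Theorem 1).

2. **The optimal cost.** Let $K\ge1$ be an integer, $\Lambda=L+\ln K$ and $\Psi=\Lambda+\frac12\ln\Lambda$. Over schemes with error probability at most $\delta$ for all $p\neq1/2$,
$$
(1-2\delta)\Psi-31\;\le\;\inf_{\text{schemes}}\ \sup_{\lambda^\star,\ |2p-1|>e^{-K}} C(p)\,E[T]\;\le\;\Psi+17. \tag{1}
$$
The two sides differ by at most 50 whenever $\delta\Psi\le1$. Theorems 2 and 5 determine, to the same precision, the whole trade-off between the costs at different magnitudes of $|2p-1|$.

3. **A characterization for each sequence of lies.** Locating the point takes as long as it takes a gambler, betting on truth against lie at even odds, to multiply its capital by about $1/(\epsilon\delta)$. Every gambling strategy yields a scheme (Theorem 1), and every reliable scheme yields a gambling strategy (Theorem 4). Only constant factors in the capital are lost.

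## 2. The Stochastic Point Location Problem

The unknown parameter is $\lambda^\star\in[0,1)$. At step $t=1,2,\dots$ the learner presents a point $x_t$. The correct direction is $+1$ if $\lambda^\star\ge x_t$ and $-1$ otherwise. The response $Y_t$ is the correct direction multiplied by a hidden sign $s_t$, which is $+1$ for the truth and $-1$ for a lie. We write $s^t=(s_1,\dots,s_t)$.

The environment is *stationary* if the signs are independent with $\Pr(s_t=1)=p$. It is then *Informative* if $p>1/2$ and *Deceptive* if $p<1/2$.

More generally, an environment is *committed* if it fixes $s_t$ before the learner tosses the coins that determine $x_t$. The sign may depend on $\lambda^\star$, on everything that happened at earlier steps, and on the environment's own randomness. Stationary environments and fixed sign sequences are committed. Some such restriction is necessary, since an environment that sees $x_t$ first can imitate a perfect teacher for any other point.

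A *scheme* is a possibly randomized rule that chooses the trial points, a stopping time $T\le\infty$, and a final estimate $\hat\lambda$. Fix $0<\epsilon<1/2$ and $0<\delta\le1/4$. A scheme *succeeds* if $T<\infty$ and $|\hat\lambda-\lambda^\star|\le\epsilon$. It is *reliable* in an environment if
$$
\Pr(T<\infty,\ |\hat\lambda-\lambda^\star|>\epsilon)\le\delta\qquad\text{for every }\lambda^\star .
$$
We must allow $T=\infty$ because the responses carry no information when $p=1/2$.

Throughout,
$$
N=\lceil 1/(2\epsilon)\rceil\ge2,\qquad L=\ln(N/\delta)>2,\qquad C(p)=\ln2+p\ln p+(1-p)\ln(1-p).
$$
By Pinsker's inequality, $C(p)\ge(2p-1)^2/2$.

## 3. Related Work

Oommen (1997) treated Informative environments by a discretized random walk. Raghunath, Oommen and Kuipers (1997) introduced Deceptive ones. Zhang *et al.* (2017) gave a hierarchical search for both kinds, which requires $p$ to lie outside an interval around $1/2$. Glimsdal and Granmo (2019) maintain a joint posterior on $(\lambda^\star,p)$. They obtain several parameter-free schemes, including a version of the Burnashev–Zigangirov algorithm, and compare them by simulation.

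Sharp bounds exist when $p$ is given. Building on Horstein (1963), Burnashev and Zigangirov (1974) achieved $(L+O_p(1))/C(p)$ expected responses; see also Dereniowski *et al.* (2025). Gu and Xu (2023) showed that the optimum for known $p$ is
$$
(1+o(1))\left(\frac{(1-\delta)\ln N}{C(p)}+\frac{2\ln(1/\delta)}{(2p-1)\ln\frac{p}{1-p}}\right).
$$
Gretta and Price (2024) let the noise vary with the trial point, but take a noise margin as input. Our results show that when $p$ is unknown, the coefficient of $\ln(1/\delta)$ rises to exactly $1/C(p)$.

Unknown noise has been studied in communication with feedback, where the transmitter is not confined to answering comparisons. Tchamkerten and Telatar (2006) attain the optimal error exponent over unknown binary symmetric channels, with an error probability that depends on the unknown channel. Shayevitz and Feder (2009) adapt Horstein's scheme to the class of noise that we call committed. They asymptotically attain the capacity associated with the empirical frequency of errors. Lomnitz and Feder (2013) use random codebooks and judge each message by the compressibility of the noise sequence it implies. Yavas and Tan (2024), also with random codebooks, prove a second-order achievability bound for unknown $p$ and fixed $\delta$.

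With a random codebook, the noise implied by a wrong message is a sequence of fair coin tosses. This fails on the line, where a wrong point close to $\lambda^\star$ implies almost the same lies as $\lambda^\star$ itself. Overcoming this difficulty is the main task of the present paper.

We borrow several ideas. Our choice of trial points extends the Burnashev–Zigangirov randomization between the two ends of a median cell. Judging a candidate by its implied lies follows Lomnitz and Feder. Mixtures of likelihood ratios are standard in sequential testing (Robbins, 1970) and in universal coding (Willems, 1996). For tests of power one, terms analogous to $\frac12\ln\Lambda$ and $\ln K$ in (1) were found by Pollak (1978) and Farrell (1964), respectively. To our knowledge, the scoring and stopping rules below, the resulting equivalence between point location and gambling, and the bounds (1) are new.

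## 4. Continuous Point Location with Balanced Wagers

The scheme CPL–BW divides $[0,1)$ into cells and places a gambler in each. Each gambler assumes that its own cell contains $\lambda^\star$, infers which responses were lies, and bets on the next sign. The trial point is drawn from the two ends of one cell, called the pivot, so that the bets cancel on average. The change in the *total* capital of all gamblers is then credited to the pivot alone. If the pivot does not contain $\lambda^\star$, this credit is a fair game whatever the environment does.

### 4.1 Notations and Definitions

The cells are $\Delta^i=[(i-1)/N,\,i/N)$ for $1\le i\le N$. Let $i^\star$ be the index of the cell containing $\lambda^\star$, and let $W$ be the set of the other indices. For $0\le k\le N$ put
$$
d_k(i)=+1\ \text{ if } i>k,\qquad d_k(i)=-1\ \text{ if } i\le k .
$$
The correct direction at the trial point $k/N$ is $d_k(i^\star)$.

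A *test martingale* is a positive function $M$ on finite strings of signs such that
$$
M(\emptyset)=1,\qquad M(v)=\tfrac12\big(M(v,+1)+M(v,-1)\big).
$$
Equivalently, $M(s^t)=2^tQ(s^t)$ for a law $Q$ on sign sequences that gives every finite string positive probability. Mixtures of test martingales are test martingales. The *wager* after $v$ is $a(v)=\frac12(M(v,+1)-M(v,-1))$, so that $M(v,s)=M(v)+s\,a(v)$.

For $r>0$ let
$$
f(r)=\frac{1+r}{2},\qquad g(r)=\frac{r}{f(r)}=\frac{2r}{1+r}.
$$
The function $g$ is concave, $0<g\le\min(f,2)$, and $f(1)=g(1)=1$.

### 4.2 Construction of the Scheme

The scheme can be run with any test martingale $M$. A specific choice is made in Section 6. The trial points have the form $x_t=k_t/N$.

1. *The records and the capital.* After $t$ steps, the record of cell $i$ is
$$
v_t^i=\big(Y_1d_{k_1}(i),\dots,Y_td_{k_t}(i)\big).
$$
In particular, $v_t^{i^\star}=s^t$. The capital is $Z_t=\frac1N\sum_iM(v_t^i)$.

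2. *The pivot.* The net wager at $k/N$ is $A_t(k)=\frac1N\sum_i a(v_t^i)\,d_k(i)$. Thus
$$
Z_{t+1}=Z_t+Y_{t+1}A_t(k_{t+1}). \tag{2}
$$
Since $A_t(N)=-A_t(0)$, some $J\in\{1,\dots,N\}$ satisfies $A_t(J-1)A_t(J)\le0$. The least such $J$ is the pivot for step $t+1$.

3. *The trial point.* Take $k_{t+1}=J-1$ with probability
$$
\frac{|A_t(J)|}{|A_t(J-1)|+|A_t(J)|},
$$
where $0/0$ is read as $1/2$. Otherwise take $k_{t+1}=J$. With this choice, $A_t(k_{t+1})$ has conditional mean zero.

4. *The scores.* Initially $R_0(i)=1$ for every $i$. After the response, set $R_{t+1}(J)=R_t(J)\,Z_{t+1}/Z_t$ and leave the other scores unchanged. By induction,
$$
\prod_i R_t(i)=Z_t. \tag{3}
$$

5. *The decision.* The evidence against cell $i$ is
$$
V_t(i)=\prod_{l\ne i}f(R_t(l)).
$$
Stop at the first time $T$ at which at most one cell has $V_T(i)<1/\delta$. Output the midpoint of a cell with the least $V_T(i)$.

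For the analysis, we let rules 1–4 continue after time $T$.

## 5. Convergence in an Arbitrary Committed Environment

Lemma 2 shows that the score of a wrong cell is a fair game, which gives reliability. Lemmas 3 and 4 show that capital is converted into evidence against all wrong cells at once. The loss in this conversion does not grow with $N$ or $t$. Theorem 1 combines these facts.

We begin by recalling two classical results (Ville, 1939; Durrett, 2019).

**Lemma 1.** *(a) (Ville.) A nonnegative supermartingale with $X_0=1$ satisfies $\Pr(\sup_tX_t\ge x)\le1/x$ for all $x>0$.*

*(b) (Wald.) Let $\xi_1,\xi_2,\dots$ be bounded, identically distributed and adapted to a filtration, each being independent of the past. Let their mean be $\mu$ and their variance $\sigma^2$. If $\tau$ is a stopping time with finite mean, then*
$$
E\sum_{t\le\tau}\xi_t=\mu E[\tau],\qquad E\Big(\sum_{t\le\tau}(\xi_t-\mu)\Big)^2=\sigma^2E[\tau].
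$$

Fix $\lambda^\star$ and a committed environment. Let $\mathcal F_t$ be generated by the first $t$ steps together with $s_{t+1}$. The pivot for step $t+1$ is $\mathcal F_t$-measurable. By commitment, the conditional law of $k_{t+1}$ given $\mathcal F_t$ is the one in rule 3. At each time the scores take only finitely many values, so all functions of them are integrable.

**Lemma 2.** *If the pivot $J$ for step $t+1$ belongs to $W$, then $E[R_{t+1}(J)\mid\mathcal F_t]=R_t(J)$.*

*Proof.* The functions $d_{J-1}$ and $d_J$ differ only at $J$, and $J\neq i^\star$. Hence the response is $s_{t+1}d_J(i^\star)$ for both possible trial points. This value is $\mathcal F_t$-measurable. By (2) and rule 3,
$$
E[Z_{t+1}\mid\mathcal F_t]=Z_t+s_{t+1}d_J(i^\star)\,E[A_t(k_{t+1})\mid\mathcal F_t]=Z_t .
$$
The claim follows from rule 4. □

For a positive vector $r=(r_l)_{l\in W}$ define
$$
\Phi(r)=\prod_{l\in W}g(r_l)+\sum_{i\in W}\big(f(r_i)-g(r_i)\big)\prod_{l\in W\setminus\{i\}}g(r_l).
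$$
Let $\Phi_t$ be its value at $(R_t(l))_{l\in W}$. For any $J\in W$, combining the first product with the term $i=J$ gives
$$
\Phi(r)=f(r_J)\prod_{l\in W\setminus\{J\}}g(r_l)+g(r_J)\sum_{i\in W\setminus\{J\}}\big(f(r_i)-g(r_i)\big)\prod_{l\in W\setminus\{i,J\}}g(r_l). \tag{4}
$$

**Lemma 3.** *The process $\Phi_t$ is a positive supermartingale with $\Phi_0=1$.*

*Proof.* Positivity and the initial value follow from $f\ge g>0$ and $f(1)=g(1)=1$. If the pivot is $i^\star$, then $\Phi_{t+1}=\Phi_t$.

If the pivot is $J\in W$, only the coordinate $r_J$ changes. In (4), the coefficients of $f(r_J)$ and $g(r_J)$ are nonnegative and do not involve $r_J$. So $\Phi$ is concave in $r_J$. Lemma 2 and Jensen's inequality give $E[\Phi_{t+1}\mid\mathcal F_t]\le\Phi_t$. □

**Lemma 4.** *For every $i\in W$ and every $t$, we have $V_t(i)\ge M(s^t)/(4N\Phi_t)$.*

*Proof.* By (3), and since $g\le2$ and $r\le2f(r)$,
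$$
\frac{Z_t}{V_t(i)}=R_t(i)\,g(R_t(i^\star))\prod_{l\in W\setminus\{i\}}g(R_t(l))\le4f(R_t(i))\prod_{l\in W\setminus\{i\}}g(R_t(l)).
$$
By (4) with $J=i$, the right side is at most $4\Phi_t$. Finally, $Z_t\ge M(v_t^{i^\star})/N=M(s^t)/N$. □

**Theorem 1.** *Run CPL–BW with any test martingale $M$, in any committed environment, with any $\lambda^\star$.*

*(a) The scheme is reliable.*

*(b) There is a random variable $\Xi\ge1$, with $\Pr(\Xi\ge x)\le1/x$ for all $x>0$, such that*
$$
M(s^t)<4e^L\,\Xi\qquad\text{for all }t<T. \tag{5}
$$
*In particular, for every fixed sign sequence and every $t$,*
$$
\Pr(T>t)\le\frac{4e^L}{M(s^t)}. \tag{6}
$$

*Proof.* (a) The product $V_t(i^\star)=\prod_{l\in W}f(R_t(l))$ is affine in each score, and at most one score changes at each step. By Lemma 2 it is a positive martingale starting at 1.

The midpoint of $\Delta^{i^\star}$ is within $1/(2N)\le\epsilon$ of $\lambda^\star$. An error therefore requires that some $i\in W$ be selected, in which case $V_T(i)\le V_T(i^\star)$. These two numbers cannot both be less than $1/\delta$, so $V_T(i^\star)\ge1/\delta$. By Lemma 1(a), this has probability at most $\delta$.

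(b) Let $\Xi=\sup_t\Phi_t$. Its tail bound follows from Lemmas 1(a) and 3. If $t<T$, at least two cells have evidence below $1/\delta$, and one of them is in $W$. Lemma 4 then gives $M(s^t)<4N\Phi_t/\delta\le4e^L\Xi$. For a fixed sequence $M(s^t)$ is a constant, and (6) follows from the tail bound. □

## 6. Convergence in Informative, Deceptive and Changing Environments

By Theorem 1, the choice of $M$ affects only the speed of the scheme. We take
$$
M=\tfrac13(M_1+M_2+M_3).
$$
The three components serve stationary, switching and ergodic environments. Lemma 5 and Theorem 2 treat the first kind, and Theorem 3 treats the other two.

For $j\ge1$ let $B_j=(e^{-j},e^{1-j}]$. We say that $p$ has *level* $j$ if $|2p-1|\in B_j$. Every $p\in[0,1]$ other than $1/2$ has a level. For a probability vector $w=(w_1,w_2,\dots)$ put
$$
\Lambda_j=L+\ln\frac1{w_j},\qquad\Psi_j=\Lambda_j+\tfrac12\ln\Lambda_j. \tag{7}
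$$
The default choice is $w_j=1/(j(j+1))$.

For $|u|<1$ let $\ell_t(u)=\sum_{n\le t}\ln(1+us_n)$. Then $e^{\ell_t(u)}$ is a test martingale. For each $j$ with $w_j>0$, divide $[\arcsin e^{-j},\arcsin e^{1-j}]$ into $\rho_j=\lceil5\sqrt{\Lambda_j}\rceil$ equal parts. Let $U_j$ consist of the $2\rho_j$ numbers $\pm\sin\varphi$, where $\varphi$ ranges over the left endpoints of these parts. Define
$$
M_1(s^t)=\sum_{j:\,w_j>0}\frac{w_j}{2\rho_j}\sum_{u\in U_j}e^{\ell_t(u)} .
$$

**Lemma 5.** *If $p$ has level $j$ and $w_j>0$, then some $u\in U_j$ satisfies*
$$
E\ln(1+us_1)\ge(1-1/\Lambda_j)\,C(p).
$$

*Proof.* By symmetry, assume $b=2p-1>0$, and write $b=\sin\theta$ with $0<\theta\le\pi/2$. Since $y\le\arcsin y\le\pi y/2$ on $[0,1]$, the interval we divided has length at most $(\pi e/2-1)e^{-j}\le3.3\,b$. Hence some $u=\sin\varphi\in U_j$ has $0\le\theta-\varphi\le3.3\,b/\rho_j$. By concavity of the sine, $0\le b-u\le(\theta-\varphi)\cos\varphi$.

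The difference $C(p)-E\ln(1+us_1)$ is the Kullback–Leibler divergence between signs of means $b$ and $u$. It is at most their $\chi^2$ divergence, which is
$$
\frac{(b-u)^2}{1-u^2}\le(\theta-\varphi)^2\le\frac{3.3^2\,b^2}{25\Lambda_j}\le\frac{b^2}{2\Lambda_j}\le\frac{C(p)}{\Lambda_j}.\qquad\square
$$

**Theorem 2.** *Let the environment be stationary, either Informative or Deceptive. If $p$ has level $j$ and $w_j>0$, then for every $\lambda^\star$ CPL–BW succeeds with probability at least $1-\delta$, and*
$$
C(p)\,E[T]\le\Psi_j+17 .
$$

*Proof.* Write $\Lambda=\Lambda_j$ and $\Psi=\Psi_j$, and take $u$ from Lemma 5. Since $\rho_j\le6\sqrt\Lambda$,
$$
M(s^t)\ge\frac{w_j}{36\sqrt\Lambda}\,e^{\ell_t(u)} .
$$
By (5), $\ell_t(u)<\Psi+\ln144+\ln\Xi$ for all $t<T$. We have $T\ge1$, and one step increases $\ell_t(u)$ by at most $\ln2$. Therefore, for every $n$,
$$
\ell_{\min(T,n)}(u)\le\Psi+\ln288+\ln\Xi .
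$$
The tail bound on $\Xi$ gives $E\ln\Xi\le1$. Apply Lemma 1(b) to $\min(T,n)$, in the filtration generated by the completed steps, and let $n\to\infty$. This gives
$$
(1-1/\Lambda)\,C(p)\,E[T]\le\Psi+7 .
$$
Thus $C(p)E[T]\le\Psi+7+(\Psi+7)/(\Lambda-1)$. Since $\Lambda>2$ and $\ln\Lambda\le\Lambda-1$, the last term is at most $9.5$.

In particular, $T$ is finite almost surely. Theorem 1(a) then gives the probability of success. □

With the default weights, one scheme satisfies
$$
C(p)E[T]\le L+\tfrac12\ln L+O(1+\ln j)
$$
for all $p\ne1/2$ simultaneously, including $p=0$ and $p=1$. It needs no separate phase to distinguish a teacher from a liar.

We now define the remaining components as $M_2(s^t)=2^tQ_2(s^t)$ and $M_3(s^t)=2^tQ_3(s^t)$.

- Under $Q_2$, time is cut into blocks of independent lengths, with length $n$ having probability $1/(n(n+1))$. Each block receives its own uniformly distributed $p$, with which its signs are drawn independently.
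- The law $Q_3$ is a fixed mixture, with positive weights, of all finite-order Markov chains that have rational transition probabilities in $(0,1)$ and a uniform initial state. There are countably many such chains.

**Theorem 3.** *The following hold for CPL–BW and every $\lambda^\star$.*

*(a) Fix a sign sequence, and divide its first $t$ positions into any $m$ consecutive blocks. If block $i$ has length $n_i$ and a fraction $p_i$ of truthful responses, then*
$$
\Pr(T>t)\le12\exp\Big(L+3m\ln(t+1)-\sum_{i=1}^mn_iC(p_i)\Big).
$$

*(b) Let the signs form a stationary ergodic process, independent of the learner's coins, with entropy rate $h<\ln2$. For every $\eta>0$,*
$$
\Pr\Big(T>\frac{(1+\eta)L}{\ln2-h}\Big)\to0\qquad\text{as }L\to\infty,
$$
*uniformly in $\lambda^\star$.*

*Proof.* (a) A given block of length $n$ with $k$ truths has conditional probability
$$
\int_0^1p^k(1-p)^{n-k}\,dp=\frac1{(n+1)\binom nk}\ge\frac{2^{-n}e^{nC(k/n)}}{n+1}.
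$$
Including the probabilities of the block lengths gives $M_2(s^t)\ge\prod_ie^{n_iC(p_i)}(n_i+1)^{-3}$. Now apply (6) with $M\ge M_2/3$.

(b) Fix $\zeta>0$ and choose an order $k$ such that the conditional entropy of $s_{k+1}$ given $s^k$ is less than $h+\zeta$. By rational approximation, some chain $q$ of order $k$ in the mixture has $E[-\ln q(s_{k+1}\mid s^k)]<h+\zeta$. Apply the ergodic theorem to this function and let $\zeta\downarrow0$. We obtain
$$
\liminf_{t\to\infty}\frac1t\ln M_3(s^t)\ge\ln2-h\quad\text{almost surely}.
$$
Take $t=\lfloor(1+\eta)L/(\ln2-h)\rfloor$. Conditioning on the signs and using (6),
$$
\Pr(T>t)\le E\min\{1,\,12e^L/M_3(s^t)\}.
$$
The right side does not involve $\lambda^\star$, and it tends to zero by bounded convergence. □

In part (a), periods of teaching and periods of lying both contribute their full capacity, even if exactly half of all responses are false.

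## 7. Implementation and Optimality of the CPL–BW Scheme

We first describe the work required at each step. We then compare CPL–BW with all other schemes by proving lower bounds.

### 7.1 Implementation of the Scheme

Cells that no trial point has separated have the same record. After $t$ steps, the cells therefore form at most $t+1$ consecutive groups, and $A_t(k)$ is affine in $k$ on each group. At most $t$ scores differ from 1. Moreover, $V_t(i)$ is a common product divided by $f(R_t(i))$, so the decision needs only that product and the two largest scores.

Step $t$ thus takes $O(t)$ evaluations of $M$ and $O(t)$ operations on real numbers, regardless of $N$. If only Theorem 2 is wanted, one may use $M=M_1$. This is a finite sum when $w$ has finite support, and the scheme remains reliable outside that support.

### 7.2 Lower Bounds for Arbitrary Schemes

Call a scheme *sound* if it is reliable in every stationary environment with $1/2<p<1$. A sound scheme may assume that it faces a teacher, and it may present any real trial points. This is a much weaker requirement than the one CPL–BW meets.

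Lemma 6 shows that a sound scheme rarely succeeds when the signs are fair coin tosses. Theorem 4 turns this into a converse of Theorem 1, and Theorem 5 turns it into a converse of Theorem 2.

Since $2\epsilon(N-1)<1$, we can fix points $\lambda_1,\dots,\lambda_N\in[0,1)$ whose pairwise distances exceed $2\epsilon$. For $0\le b<1$, let $P_b$ be the law of a run in which $\lambda^\star$ is uniform on these points and the signs are independent with mean $b$. Let $G$ be the event of success.

The first $t$ steps are determined by $\lambda^\star$, the learner's coins and $s^t$. Summing over the values of $T$ therefore shows that, for every nonnegative $X$ determined by the run up to time $T$,
$$
E_b[X1_{T<\infty}]=E_0[Xe^{\ell_T(b)}1_{T<\infty}]. \tag{8}
$$

**Lemma 6.** *A sound scheme satisfies $P_0(G)\le\alpha$, where $\alpha=2e^{-L}\le\delta$.*

*Proof.* For fixed $\lambda^\star$ and $t$, the probability of stopping by step $t$ with an error is a polynomial in $p$. It is at most $\delta$ for $1/2<p<1$, and hence also at $p=1/2$. Letting $t\to\infty$ shows that the scheme is reliable at $p=1/2$.

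At $p=1/2$, the responses are fair coin tosses independent of the learner's coins. The law of $(T,\hat\lambda)$ thus does not depend on $\lambda^\star$. Put
$$
q=P_0(T<\infty),\qquad q_i=P_0(T<\infty,\ |\hat\lambda-\lambda_i|\le\epsilon).
$$
Reliability gives $q-q_i\le\delta$, and the separation of the points gives $\sum_iq_i\le q$. Hence
$$
(N-1)\sum_iq_i\le Nq-\sum_iq_i\le N\delta .
$$
It follows that $P_0(G)=\frac1N\sum_iq_i\le\delta/(N-1)\le2\delta/N=\alpha$. □

**Theorem 4.** *Let $\lambda^\star$ be uniform on $\lambda_1,\dots,\lambda_N$.*

*(a) For every sound scheme there is a test martingale $M^\circ$ such that, for every fixed sign sequence and every $t$,*
$$
\Pr(G,\ T\le t)\le\frac{3M^\circ(s^t)}{e^L}. \tag{9}
$$

*(b) In the environment of Theorem 3(b), for every $0<\eta<1$,*
$$
\Pr\Big(G,\ T\le\frac{(1-\eta)L}{\ln2-h}\Big)\to0\qquad\text{as }L\to\infty,
$$
*uniformly over sound schemes.*

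*Proof.* (a) For a string $v$ of length $t$ define
$$
M^\circ(v)=1+\tfrac13e^L\big(P_0(G\mid s^t=v)-P_0(G)\big).
$$
Then $M^\circ(\emptyset)=1$, and the averaging property holds because the signs are fair under $P_0$. By Lemma 6,
$$
M^\circ(v)\ge\tfrac13+\tfrac13e^LP_0(G\mid s^t=v)>0 .
$$
For a fixed sequence beginning with $v$, the left side of (9) equals $P_0(G,\ T\le t\mid s^t=v)$. This proves (9).

(b) Put $c=\ln2-h$ and $t=\lfloor(1-\eta)L/c\rfloor$. By the Shannon–McMillan theorem, the strings of length $t$ whose probability exceeds $2^{-t}e^{(1+\eta)ct}$ have total probability $o(1)$. Average (9) over the remaining strings and use $\sum_v2^{-t}M^\circ(v)=1$. The probability in question is at most
$$
o(1)+3e^{-L+(1+\eta)ct}\le o(1)+3e^{-\eta^2L}.\qquad\square
$$

Inequalities (6) and (9) are the equivalence announced in the introduction. CPL–BW is likely to have stopped once its martingale is well above $e^L$. A sound scheme is unlikely to have succeeded while its own martingale is well below $e^L$.

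For expected stopping times we need one elementary inequality.

**Lemma 7.** *Let $X$ be integrable, let $H$ be an event, and let $y$ be real. If $E[1_He^{-X}]\le e^{-y}$ and $E[1_{H^c}e^{-X}]\le1$, then $E[X]\ge y\Pr(H)-1$.*

*Proof.* Since $e^z\ge1+z$, we have $X\ge y1_H+1-e^{y1_H-X}$. The exponential has expectation at most 2. □

**Theorem 5.** *Consider any sound scheme.*

*(a) For every $1/2<p<1$,*
$$
\sup_{\lambda^\star}C(p)E[T]\ge(1-\delta)L-2 .
$$

*(b) There is a positive probability vector $w$ such that, with $\Psi_j$ defined by (7), every $j\ge1$ satisfies*
$$
\sup_{\lambda^\star,\ 2p-1\in B_j}C(p)E[T]\ge(1-2\delta)\Psi_j-31 .
$$

*Proof.* (a) Let $b=2p-1$. We may assume $E_b[T]<\infty$, so that $P_b(G)\ge1-\delta$. By (8) and Lemma 6,
$$
E_b[1_Ge^{-\ell_T(b)}]\le\alpha,\qquad E_b[e^{-\ell_T(b)}]\le1 .
$$
Lemmas 1(b) and 7 give $C(p)E_b[T]=E_b[\ell_T(b)]\ge(1-\delta)(L-\ln2)-1$, which proves the claim.

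(b) *Choice of the weights.* Let $S_t=s_1+\dots+s_t$ and $S_t^+=\max(S_t,0)$. Put $D(b)=(S_T-bT)^2/(2T)$, with $D(b)=0$ if $T=0$. Define
$$
w_j'=\frac1\alpha E_0\Big[1_G\int_{B_j}S_T^+e^{-bS_T^+}\,db\Big],\qquad
w_j''=\frac1\alpha E_0\Big[1_G\int_{B_j}\sqrt{\frac T{2\pi}}\;e^{-D(b)}\,db\Big].
$$
As functions of $b$, the two integrands are an exponential density and a Gaussian density, unless they vanish identically. Lemma 6 therefore gives $\sum_jw_j'\le1$ and $\sum_jw_j''\le1$. Choose a positive probability vector $w$ with $w_j\ge(w_j'+w_j'')/3$ for all $j$.

Fix $j$, and write $\Lambda=\Lambda_j$ and $\Psi=\Psi_j$. Then $\Psi\le1.2\Lambda$, and
$$
\alpha w_j'\le6e^{-\Lambda},\qquad\alpha w_j''\le6e^{-\Lambda}. \tag{10}
$$
Draw $b$ from the probability measure $db/b$ on $B_j$, and then run the scheme under $P_b$. Denote the joint law by $\bar P$, and put
$$
F=\bar E\big[C\big(\tfrac{1+b}2\big)\,T\big].
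$$
It suffices to prove $F\ge(1-2\delta)\Psi-31$. We may assume $F\le\Psi$, so that $E_b[T]<\infty$ for almost every $b$. Let
$$
n(b)=\frac{\Lambda}{8b^2},\qquad H=G\cap\{T\ge n(b)\}.
$$

*Early success is unlikely.* The complement of $H$ is covered by three events.

- The event $G^c$ has probability at most $\delta$.

- On $\{T<n(b),\ bS_T>\Lambda/4\}$ we have $S_T-bT>\Lambda/(8b)$. By Kolmogorov's maximal inequality, this event has probability at most $n(b)(8b/\Lambda)^2=8/\Lambda$.

- On $G\cap\{bS_T\le\Lambda/4\}$, put $z=bS_T^+\in[0,\Lambda/4]$. Since $\ell_T(b)\le bS_T$,
$$
e^{\ell_T(b)}\le e^z\le1+ze^z\le1+e^{\Lambda/2}ze^{-z}.
$$
Apply (8) and integrate against $db/b$. By Lemma 6 and (10), this event has probability at most
$$
\alpha+e^{\Lambda/2}\alpha w_j'\le\delta+6e^{-\Lambda/2}\le\delta+5/\Lambda .
$$

Adding the three bounds gives
$$
\bar P(H)\ge1-2\delta-13/\Lambda. \tag{11}
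$$

*Late success is costly.* If $T\ge n(b)$, then $1/b\le\sqrt{16\pi/\Lambda}\,\sqrt{T/(2\pi)}$. By (8) and (10),
$$
\begin{aligned}
\bar E\big[1_He^{-\ell_T(b)-D(b)}\big]
&=E_0\Big[1_G\int_{B_j}1_{T\ge n(b)}\,e^{-D(b)}\,\frac{db}b\Big]\\
&\le\sqrt{16\pi/\Lambda}\;\alpha w_j''\le24\sqrt\pi\,e^{-\Psi}\le e^{4-\Psi}.
\end{aligned} \tag{12}
$$
Equation (8) also gives $\bar E[e^{-\ell_T(b)}]\le1$. In particular, the negative part of $\ell_T(b)$ is integrable under $\bar P$.

The first identity of Lemma 1(b) gives $\bar E[\ell_T(b)]=F$. The second, together with $b^2\le2C(\frac{1+b}2)$, gives
$$
\bar E[1_HD(b)]\le\bar E\Big[\frac{(S_T-bT)^2}{2n(b)}\Big]\le\frac4\Lambda\bar E[b^2T]\le\frac{8F}\Lambda\le9.6 .
$$
By (12), Lemma 7 applies with $X=\ell_T(b)+1_HD(b)$ and $y=\Psi-4$. Using (11), we obtain
$$
F+9.6\ge(\Psi-4)\bar P(H)-1\ge(1-2\delta)\Psi-13\cdot1.2-5 .
$$
Hence $F\ge(1-2\delta)\Psi-31$. □

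**Corollary 1.** *The bounds (1) hold. They also hold if the infimum is taken over all sound schemes, or only over schemes that are reliable in every committed environment.*

*Proof.* For the upper bound, apply Theorems 1(a) and 2 with $w_1=\dots=w_K=1/K$. For the lower bound, the vector in Theorem 5(b) has $w_j\le1/K$ for some $j\le K$. For that level, $\Psi_j\ge\Psi$. □

The lower bounds cannot dispense with a loss proportional to $\delta$, because a scheme may give up at the start (Polyanskiy *et al.*, 2011). To see this, fix $\delta$ and let $N$ be large. With probability $\delta-1/\ln N$, stop at once. Otherwise run CPL–BW with error probability $1/\ln N$. This scheme is reliable in every committed environment, and Theorem 2 gives
$$
C(p)E[T]\le(1-\delta)\big(\ln N+\tfrac32\ln\ln N\big)+O_p(1).
$$
This matches Theorem 5(a) to first order. It also attains, using comparisons alone, the two leading terms that Yavas and Tan (2024) obtain with unrestricted codebooks.

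## 8. Conclusions

A point can be learned with prescribed accuracy and confidence from an environment about which nothing is known, except that it commits to each truth or lie before seeing the trial point. The time required is the time needed to establish, at significance about $\epsilon\delta$, that the lies are not fair coin tosses.

For stationary teachers and liars, this determines the minimax value of $C(p)E[T]$ to within an absolute constant when $\delta\Psi\le1$. In that range, protection against deception, switching and adaptive lying costs only $O(1/C(p))$ more responses than learning from a stationary teacher of unknown quality.

Two questions remain open. For fixed $\delta$ and $\epsilon\to0$, we have determined the leading term of the expected cost but not its second-order term. Our analysis also does not cover environments in which the probability of a lie depends on the current trial point.
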